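# Primary frequency regulation with on-off loads: the price of optimality in load switchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasis, Monshizadeh and Lestas designed a primary frequency control scheme for on-off loads whose equilibria cost at most $\bar d^2/(2\mathcal D)$ more than the mixed-integer optimum. Here $\bar d$ is the largest load and $\mathcal D$ is the aggregate droop and damping. We determine how far this gap can be reduced in their model, and how much switching the reduction requires. Let $n$ loads follow a demand that drifts in one direction with fluctuations of peak-to-peak size $w\bar d$, and require a gap of at most $\epsilon\bar d^2/\mathcal D$, $\epsilon>0$, at every steady state. We count switchings between successive steady states, in the worst case over load ratings, costs and demands. If $\epsilon\ge(1+w)^2/8$, then $n$ switchings suffice. Below this value, and down to a second explicit threshold, $\Theta(n^2)$ switchings are necessary and sufficient. For fixed $w$ and large $n$, the dependence on $\epsilon$ is also determined up to constant factors. Below the second threshold no finite number suffices once $n\ge w+1$. The lower bounds hold even for centralized controllers that know the future demand. The upper bounds are attained by a hysteretic scheme that converges globally for constant demand. The two thresholds coincide exactly when $w$ is an odd integer, and at $w=1$ they equal the original bound.

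## I. Introduction

**Motivation and literature review:** Loads that respond to frequency can support a power network and share an imbalance economically. When their demand is continuously adjustable, the equilibria can be made exactly optimal [2]. Loads with only two states need hysteresis to prevent chattering [3], and their optimal allocation is a mixed-integer problem.

For primary control, Kasis, Monshizadeh and Lestas [1] rank the loads by cost per unit of demand and assign each a band of thresholds on the aggregate demand. The band keeps small variations of that signal from switching the load repeatedly. The resulting equilibria are within $\bar d^2/(2\mathcal D)$ of optimal [1, Thm. 5], a value described there as non-conservative. A bound of the same form was later obtained for secondary control in [4], where it is remarked that a centralized scheme might do better. Neither study gives a lower bound that applies to other controllers.

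A central operator could close the gap by re-solving the mixed-integer problem after every change in demand. The loads would pay for this, since each switching wears a device and interrupts its user. We therefore ask how many switchings a given gap requires.

Related questions have been studied in optimization. Parametric knapsack problems can have exponentially many optimal solutions along the parameter axis, although few are needed for approximation [5]–[7]. Those results count the solutions and not the distances between them. The number of changes to a knapsack solution is studied in [8]–[10], for multiplicative error and a changing set of items. In mixed-integer optimal control, a given relaxed control is rounded so as to approximate its time integral [11], possibly with switching costs [12]. Here the loads are fixed, the demand moves, and an additive bound relative to the integer optimum must hold at every steady state. We know of no earlier bounds on the switching that this requires.

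**Contribution:** The results concern the linear network and quadratic generation costs of [1]. Switchings are counted between steady states, while the demand drifts in one direction with bounded fluctuations.

1. We find the exact gap below which the worst-case count ceases to be $n$, and, for $n\ge w+1$, the exact gap below which it becomes infinite. Between them the count is quadratic in $n$. For large $n$, our bounds match up to a factor depending only on the fluctuation size (Theorem 1).
2. Without fluctuations, and for two fixed ratings with a badly approximable ratio, the worst-case count for large $n$ and $\epsilon<1/8$ has order $n/\epsilon$ (Theorem 2).
3. A hysteretic scheme attains the least count for each set of loads, whenever that count is finite, and converges globally for constant demand (Theorem 3).

Several tools are borrowed. Ranking by unit cost is classical [13] and is the basis of the design in [1]. Comparing optimal and greedy solutions through exchanges follows the approach of proximity theorems such as [14]. We also use the play operator [15] and the approximation of a convex function by few tangents [16]. The example behind the quadratic bound adapts the coarse and fine stages of a segmented digital-to-analog converter.

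**Paper structure:** Section II recalls the model and Section III defines the switching count. Section IV states the bounds, Section V treats the closed loop, and Section VI concludes. Proofs are collected in the Appendix.

### A. Notation

The distance from a real number $x$ to the nearest integer is $\langle x\rangle$. For $\sigma,\sigma'\in\{0,1\}^n$, the number of entries in which they differ is $|\sigma-\sigma'|$. The set of non-negative integers is $\mathbb N_0$.

## II. Network model

We use the model of [1]. The network is a connected, arbitrarily oriented graph $(N,E)$ with $N=\{1,\dots,n\}$, and

$$
\begin{aligned}
\dot\eta_{ij}&=\omega_i-\omega_j,\\
M_j\dot\omega_j&=-p^L_j+p^M_j-A_j\omega_j-d_j\sigma_j-\sum_{k:(j,k)\in E}B_{jk}\eta_{jk}+\sum_{i:(i,j)\in E}B_{ij}\eta_{ij},\\
\tau_j\dot p^M_j&=-p^M_j-\alpha_j\omega_j .
\end{aligned}\tag{1}
$$

The states are the angle differences $\eta_{ij}$, the frequency deviations $\omega_j$ and the generation $p^M_j$. The constants $M_j,A_j,B_{ij},\tau_j,\alpha_j$ are positive. The on-off load at bus $j$ has rating $d_j\in(0,\bar d]$ and state $\sigma_j\in\{0,1\}$. We call $\sigma$ a *configuration* and write

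$$
S(\sigma)=\sum_j d_j\sigma_j,\qquad \mathcal D=\sum_j(\alpha_j+A_j),\qquad p=-\sum_j p^L_j .
$$

The signal $p$ is the *power command* of [1]. For constant $p^L$ and $\sigma$, all frequencies tend to $(p-S(\sigma))/\mathcal D$.

### A. Optimal supply and hybrid load control problem

The allocation problem of [1] is to minimize

$$
\sum_j\Big(\frac{(p^M_j)^2}{2\alpha_j}+\frac{(d^u_j)^2}{2A_j}+\gamma_jd_j\sigma_j\Big)
\quad\text{subject to}\quad \sum_j(d^u_j-p^M_j)=p-S(\sigma).
$$

Here $d^u_j$ is the uncontrollable frequency-dependent demand and $\gamma_j>0$ is the cost of load $j$ per unit of demand. As in [1, Thm. 5], the droop gains are matched to the generation costs. For fixed $\sigma$, the minimum over the continuous variables is attained at the equilibrium of (1) and equals

$$
J(p,\sigma)=\frac{(p-S(\sigma))^2}{2\mathcal D}+\sum_j\gamma_jd_j\sigma_j. \tag{2}
$$

The *gap* of $\sigma$ at $p$ is $r(p,\sigma)=J(p,\sigma)-\min_{\sigma'}J(p,\sigma')$. We call $\sigma$ *$\epsilon$-optimal* at $p$ if $r(p,\sigma)\le\epsilon$. The gap is convex in $p$, being a maximum of affine functions.

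From now on we measure power in units of $\bar d$, frequency in units of $\bar d/\mathcal D$ and cost in units of $\bar d^2/\mathcal D$. Thus $\mathcal D=1$, $d_j\le1$, and the bound of [1] is $\epsilon=1/2$. A *fleet* $\mathcal L$ is a list of $n$ pairs $(d_j,\gamma_j)$, numbered so that $\gamma_1\le\dots\le\gamma_n$.

## III. Switching of on-off loads

We consider a sequence of demand steps, after each of which the network settles.

**Definition 1.** A *$w$-ramp*, $w\ge0$, is a finite sequence $p_0,\dots,p_T$ with $p_t\ge p_s-w$ whenever $s<t$. An *$\epsilon$-response* to it is a sequence $\sigma^0,\dots,\sigma^T$ with $r(p_t,\sigma^t)\le\epsilon$ for all $t$. The *switching count* of a fleet is

$$
W_{\mathcal L}(\epsilon,w)=\sup_{w\text{-ramps}}\ \min_{\epsilon\text{-responses}}\ \sum_{t=1}^T|\sigma^t-\sigma^{t-1}| .
$$

Its supremum over fleets of $n$ loads is $W_n(\epsilon,w)$.

A $w$-ramp is a nondecreasing sequence plus a fluctuation confined to an interval of length $w$. The response is chosen with the whole ramp known. A lower bound on $W_{\mathcal L}$ therefore applies to every controller that settles at $\epsilon$-optimal allocations, whatever it measures, remembers or computes.

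The count turns out to be attained by a causal controller with one real state.

**Definition 2.** Let $h=w/2$. A configuration is *admissible* at $z$ if it is $\epsilon$-optimal at both $z-h$ and $z+h$. A *schedule* is a map $\pi:\mathbb R\to\{0,1\}^n$ that is constant on each of finitely many intervals partitioning $\mathbb R$, with $\pi(z)$ admissible at every $z$. Its *length* is the total number of switchings between its consecutive values.

By convexity, a configuration that is admissible at $z$ is $\epsilon$-optimal throughout $[z-h,z+h]$. The points at which $\sigma$ is admissible form a closed interval $Z(\sigma)$, possibly empty. Given a schedule, we drive it by the play operator:

$$
z_0=p_0-h,\qquad z_t=\min\{p_t+h,\max\{p_t-h,z_{t-1}\}\},\qquad \sigma^t=\pi(z_t). \tag{3}
$$

**Proposition 1.** The count $W_{\mathcal L}(\epsilon,w)$ is the least length of a schedule, and is infinite if no schedule exists. With a shortest schedule, (3) is $\epsilon$-optimal on every command sequence and makes at most $W_{\mathcal L}(\epsilon,w)$ switchings on every $w$-ramp.

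## IV. Limits to optimal power allocation

### A. Arbitrary ratings

Define

$$
\epsilon_1(w)=\frac{(1+w)^2}{8},\qquad
\epsilon_0(w)=\frac{(1+w)^2}{8}-\frac12\Big\langle\frac{1+w}{2}\Big\rangle^2 .
$$

For $w\le2$, the second expression equals $w/2$. Our main result follows.

**Theorem 1.** Let $w\ge0$ and $\epsilon>0$.

(i) If $\epsilon\ge\epsilon_1(w)$, then $W_{\mathcal L}(\epsilon,w)=n$ for every fleet of $n$ loads.

(ii) If $\epsilon_0(w)\le\epsilon<\epsilon_1(w)$, put $\theta=\dfrac1{\sqrt{8\epsilon}-w}-1>0$. Then

$$
\frac{\theta n^2}{32}\ \le\ W_n(\epsilon,w)\ \le\ C_w\,\theta n^2+5n .
$$

The upper bound holds for all $n$, with $C_w$ depending only on $w$. The lower bound holds for all $n\ge n_0(\epsilon,w)$, already for fleets with ratings in $[1/2,1]$.

(iii) If $\epsilon<\epsilon_0(w)$ and $n\ge w+1$, then $W_n(\epsilon,w)=\infty$. For $n$ identical loads of rating 1, there are two commands at distance $w$ with no common $\epsilon$-optimal configuration.

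Part (i) is a rounding argument. Let

$$
a_k=\gamma_k+\sum_{j<k}d_j,
$$

which is the lower command threshold of load $k$ in [1]. The *merit-order schedule* turns load $k$ on when $z\ge a_k+d_k/2$. The substance of the theorem is that any smaller gap costs quadratically many switchings in the worst case, and that quadratically many remain enough down to $\epsilon_0(w)$ itself.

**Remark 1.** At $w=1$ both thresholds equal $1/2$. Hence the bound of [1] cannot be improved by any controller that must ride out fluctuations as large as the largest load. For $w<1$ it can be lowered to $(1+w)^2/8$ with one switching per load. The gain is at most a factor of four, and no further fixed gain can be guaranteed with $o(n)$ switchings per load on average. Regime (ii) is empty exactly when $w$ is an odd integer.

**Remark 2.** The hard fleets can be almost uniform. Take $w=0$, equal unit costs, 750 loads of rating 1 and 250 loads of rating $0.996$. A gap of $1/8$ needs 1000 switchings. By (10) below, a gap of $1/32$ needs more than 120,000.

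Exact ties in cost are not essential. The bound (10) is continuous in $\epsilon$, and for a slightly larger $\epsilon$ it is witnessed by one finite ramp. Gaps on that ramp depend continuously on the fleet, so the lower bound in (ii) persists on an open set of ratings and costs.

**Remark 3.** The lower bounds make no complexity assumption. The schedules behind the upper bound in (ii) are built from optimal configurations, and we make no claim about the time needed to compute them.

### B. Two fixed ratings

One of the ratings used in Theorem 1(ii) depends on $n$. We now fix two ratings in advance. A number $\xi$ is *badly approximable* if $\langle q\xi\rangle\ge\kappa/q$ for some $\kappa>0$ and all integers $q\ge1$. An example is $(\sqrt5-1)/2$.

**Theorem 2.** Let $\xi\in(0,1)$ be badly approximable. There are $c,C>0$, depending only on $\xi$, such that the following hold for $0<\epsilon<1/8$.

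(i) Every fleet with ratings in $\{1,\xi\}$ has $W_{\mathcal L}(\epsilon,0)\le Cn/\epsilon$, whatever its costs.

(ii) For all $n\ge n_0(\epsilon,\xi)$, some such fleet has $W_{\mathcal L}(\epsilon,0)\ge cn/\epsilon$.

The rate has two sources. The total load must move in steps of order $\sqrt\epsilon$, and a step this small requires exchanging on the order of $1/\sqrt\epsilon$ loads.

## V. A hysteretic scheme attaining the bounds

### A. Controller design

We combine a schedule $\pi$ with frequency support of the kind used in [1]. For constant demand, the state $z$ in (3) is constant and satisfies $|z-p|\le h$.

A load with $\pi_j(z)=1$ is held on. A load with $\pi_j(z)=0$ acts as a relay with thresholds $\omega^0_j<\omega^1_j$:

- It may stay off while $\omega_j\le\omega^1_j$, and may switch on when $\omega_j\ge\omega^1_j$.
- It may stay on while $\omega_j\ge\omega^0_j$, and may switch off when $\omega_j\le\omega^0_j$.

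Together with (1), these rules define a hybrid system, with solutions in the sense of [17].

**Design Condition 1.** For each $j\in N$,

$$
\omega^0_j>\Omega_j:=\sup\{z+h-S(\pi(z)):\pi_j(z)=0\}.
$$

This condition can always be met. Turning on load $j$ lowers (2) by $d_j(p-S(\sigma)-\gamma_j-d_j/2)$, which is at most $\epsilon$ when $\sigma$ is $\epsilon$-optimal. Hence $\Omega_j\le\gamma_j+d_j/2+\epsilon/d_j$. For the merit-order schedule, the definition gives $\Omega_j\le\gamma_j+(1+w)/2$.

### B. Stability and optimality of the hybrid system

**Theorem 3.** Let $\pi$ be a schedule and let Design Condition 1 hold. For constant $p^L$ and $|z-p|\le h$, every maximal solution is bounded and exists for all time. It has finitely many switchings and converges to an equilibrium with $\sigma=\pi(z)$. This equilibrium is $\epsilon$-optimal.

The successive steady states are therefore those of (3). Temporary switchings caused by frequency excursions are additional to the count of Definition 1. They are absent if $\omega^1_j=\infty$ for all $j$.

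**Remark 4.** We prove Theorem 3 directly because the corresponding statement, Theorem 4 in the arXiv version of [1], needs a further hypothesis. Take two buses with $d=(1,1)$ and $\gamma=(1,1.1)$. Design Condition 2 of [1] is met by $\omega^0=(1,1.1)$ and the command bands $[1,1.9]$ and $[2.1,3]$. Let $p=1.5$ and $\omega^1_2=1.2$, and start with load 1 off.

Since (1) is stable, the frequencies from a given initial state are bounded uniformly over all switching signals. Choose $\omega^1_1$ above this bound, so that load 1 never turns on. Load 2 is then a plain relay. If it stayed off, its frequency would tend to $1.5>\omega^1_2$. If it stayed on, its frequency would tend to $0.5<\omega^0_2$. It therefore switches forever, and the solution does not approach the equilibria, all of which have $\sigma=(1,0)$. This example does not affect the bound on equilibrium costs in [1, Thm. 5].

## VI. Conclusion

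We have determined how far the optimality gap of [1] can be reduced when switchings between steady states are counted along a drifting demand. For large fleets, the worst-case count is linear, quadratic or infinite, and both boundaries are explicit. Whenever the count is finite, a play operator followed by a fixed schedule attains it and can be combined with frequency support without losing convergence. The leading constant in the quadratic regime remains open, as does the least number of switchings when transients are included.

## Appendix

Throughout, we write

$$
h=w/2,\qquad H=h+\tfrac12,\qquad \rho=\sqrt{2\epsilon},\qquad \lambda=2(\rho-h)=\sqrt{8\epsilon}-w .
$$

*Proof of Proposition 1:* In (3) we always have $|z_t-p_t|\le h$, so $\sigma^t$ is $\epsilon$-optimal at $p_t$. On a $w$-ramp, induction gives $z_t=\max_{s\le t}p_s-h$. This is nondecreasing, so the number of switchings is at most the length of $\pi$.

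Conversely, suppose $W=W_{\mathcal L}(\epsilon,w)$ is finite. The endpoints of the intervals $Z(\sigma)$ divide $\mathbb R$ into finitely many cells, each a point or an open interval. The set of admissible configurations is constant on each cell. Choose one point $z$ in each cell. Visit these points in increasing order, and at each let the command alternate between $z-h$ and $z+h$ for $W+1$ steps.

This sequence is a $w$-ramp, so it has an $\epsilon$-response with at most $W$ switchings. For each cell, one of its $W+1$ steps involves no switching. The configuration held during that step is admissible on the cell. These configurations form a schedule, whose length is at most $W$ by the triangle inequality. ∎

The proofs of Theorems 1 and 2 use three lemmas. Let $g^k$ be the configuration with exactly the loads $1,\dots,k$ on. The intervals $I_k=[a_k,a_k+d_k]$ alternate along the real line with

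$$
P_0=(-\infty,a_1],\qquad P_k=[a_k+d_k,a_{k+1}]\quad(0<k<n),\qquad P_n=[a_n+d_n,\infty).
$$

When $k$ is fixed, we use the coordinate $x=p-a_k$ and identify a configuration with the set $X$ of loads in which it differs from $g^{k-1}$. Put

$$
s(X)=\sum_{j\in X,\,j\ge k}d_j-\sum_{j\in X,\,j<k}d_j,\qquad
R(X)=\sum_{j\in X}|\gamma_j-\gamma_k|\,d_j,
$$

$$
e(x,X)=\tfrac12(x-s(X))^2+R(X).
$$

Passing to a subset of $X$ cannot increase $R$, and adding load $k$ leaves $R$ unchanged.

**Lemma 1.** For each $k\in N$,

$$
r(p,X)=e(x,X)-\min_Ye(x,Y)\le e(x,X). \tag{4}
$$

Moreover, $r(p,g^k)\le\frac12\operatorname{dist}(p,P_k)^2$ for $0\le k\le n$. In particular, if $\lambda\ge0$, then $g^k$ is admissible within distance $\lambda/2$ of $P_k$.

*Proof:* We have $p-S(\sigma)=\gamma_k+x-s(X)$ and

$$
\sum_j\gamma_jd_j(\sigma_j-g^{k-1}_j)=\gamma_ks(X)+R(X).
$$

Substitution in (2) shows that $J-e$ does not depend on $X$. This gives (4).

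Apply (4) with index $k$ and $X=\{k\}$, and with index $k+1$ and $X=\emptyset$. We obtain $r(p,g^k)\le\frac12(p-y)^2$ for each finite endpoint $y$ of $P_k$. The gap vanishes on $P_k$ by convexity, or by monotonicity when $k\in\{0,n\}$. The last claim follows from $\lambda/2+h=\rho$. ∎

Next define, for $t\ge0$,

$$
\phi(t)=\max_{q\in\mathbb N_0}\Big(qt-\frac{q(q-1)}2\Big)=\int_0^t\lceil u\rceil\,du=\tfrac12\big(t+\tfrac12\big)^2-\tfrac12\big\langle t+\tfrac12\big\rangle^2 .
$$

The maximum is attained at $q=\lceil t\rceil$, and $\phi(h)=\epsilon_0(w)$. The next lemma bounds the growth of the gap of an optimal configuration. In one of the two directions, the bound is the one that would hold if all ratings were at most $1/2$.

**Lemma 2.** Let $\sigma$ be optimal at $z$. Then $r(z\pm t,\sigma)\le\phi(t)$ for both signs and all $t\ge0$. For at least one sign, $r(z\pm t,\sigma)\le\phi(2t)/4$ for all $t\ge0$.

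*Proof:* Suppose two configurations have different values of $S$. We claim that the loads in which they differ can be partitioned into groups such that switching any one group, starting from the lower configuration, raises $S$ by an amount in $(0,1]$. Begin with singletons, whose signed values lie in $[-1,1]$. While some group has value at most zero, merge it with a group of positive value. Such a group exists because the total is positive, and the merged value stays in $[-1,1]$. The process ends with the required partition.

Call $\sigma'$ an *upward step* of size $v$ if $v=S(\sigma')-S(\sigma)\in(0,1]$. Define downward steps symmetrically. Let $\hat\sigma$ have $S(\hat\sigma)>S(\sigma)$. The groups between $\sigma$ and $\hat\sigma$ give upward steps $\sigma^i$, with sizes $v_i$ and gaps $r_i=r(z,\sigma^i)\ge0$. Expanding the square in (2) gives

$$
J(z+t,\sigma)-J(z+t,\hat\sigma)=t\sum_iv_i-\sum_{i<j}v_iv_j-\sum_ir_i. \tag{5}
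$$

The expression $t\sum_iv_i-\sum_{i<j}v_iv_j$ is affine in each $v_i$, so its maximum over a cube is attained at a vertex. It is therefore at most $\phi(t)$ when all $v_i\in[0,1]$, and at most $\phi(2t)/4$ when all $v_i\in[0,1/2]$. If instead $S(\hat\sigma)\le S(\sigma)$, the left side of (5) is nonpositive. The downward direction is symmetric, which proves the first claim.

Now take an upward step $\sigma^+$ and a downward step $\sigma^-$, with sizes $v_\pm$ and gaps $r_\pm$ at $z$. Put $\Delta=v_++v_-$. Some union of the groups between $\sigma^-$ and $\sigma^+$ has value $y$ with $|y-\Delta/2|\le1/2$. Starting from $\sigma^-$, switch either this union or the remaining groups. The costs at $z$ of the two resulting configurations sum to

$$
J(z,\sigma^-)+J(z,\sigma^+)-y(\Delta-y).
$$

Neither costs less than $\sigma$, so

$$
r_++r_-\ge y(\Delta-y)\ge\frac{\Delta^2-1}{4}\ge\frac{\Delta-1}2=\tfrac12\big(v_+-\tfrac12\big)+\tfrac12\big(v_--\tfrac12\big).
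$$

It follows that in at least one direction, every step of size $v$ has gap at least $\frac12(v-\frac12)$. Say this direction is upward. In (5), replace each $v_i>1/2$ by the two numbers $1/2$ and $v_i-1/2$, and drop all the terms $r_i$. The only new product is $\frac12(v_i-\frac12)\le r_i$, so the right side does not decrease. All the numbers now lie in $[0,1/2]$, which proves the second claim. ∎

The third lemma is standard; see [16] for sharper forms.

**Lemma 3.** Let $F$ be the maximum of finitely many affine functions on an interval of length at most 1, on which its slope varies by at most 2. For $0<\epsilon\le1$, there are $O(\epsilon^{-1/2})$ of these functions whose maximum is at least $F-\epsilon$ on the interval.

*Proof:* Cut the interval into $O(\epsilon^{-1/2})$ parts of length at most $\sqrt\epsilon$, inside each of which the slope varies by at most $\sqrt\epsilon$. Any affine piece of $F$ occurring within a part is within $\epsilon$ of $F$ throughout that part. ∎

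We apply Lemma 3 to the affine functions $p^2/2-J(p,\sigma)$, whose slopes are $S(\sigma)$.

*Proof of Theorem 1:* Part (a) proves (i) and (iii), part (b) proves the lower bound in (ii), and parts (c) and (d) prove the upper bound. When all unit costs equal $\gamma$, (4) becomes

$$
r(\gamma+y,\sigma)=\tfrac12(y-S(\sigma))^2-\tfrac12\min_{\sigma'}(y-S(\sigma'))^2. \tag{6}
$$

**Part (a):** Only $g^0$ is admissible for large negative $z$, and only $g^n$ for large positive $z$. Every schedule therefore has length at least $n$. If $\epsilon\ge\epsilon_1(w)$, then $\lambda\ge1$, and Lemma 1 shows that the merit-order schedule is admissible everywhere. This proves (i).

For (iii) we have $h>0$. Let $q=\lceil h\rceil$, so that $n\ge2q-1$. Take identical loads of rating 1 and put $z=\gamma+q-1/2$. If $S(\sigma)\le q-1$, compare $\sigma$ at $z+h$ with a configuration having $2q-1$ loads on. If $S(\sigma)\ge q$, compare it at $z-h$ with $g^0$. In either case (6) gives a gap of at least

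$$
\tfrac12H^2-\tfrac12(H-q)^2=\phi(h)>\epsilon.
$$

No configuration is admissible at $z$, which proves (iii).

For the rest of the proof, assume the hypotheses of (ii). Since $\epsilon>0$ and $8\epsilon_0(w)\ge w^2+2w$, we have $0<\lambda<1$. Also $\theta=(1-\lambda)/\lambda$.

**Part (b):** Let $G=1$ if $\lambda\ge1/2$. Otherwise let $G$ be the power of two in $[2\lambda,4\lambda)$. Write $G=2^{-b}$ with $b\in\mathbb N_0$, and put $m=\lfloor n/4\rfloor$ and $U=n-m-b$. Consider a fleet with equal unit costs $\gamma$, consisting of

- $U$ loads of rating 1;
- $b$ coarse loads, of ratings $1-2^{-i}$ for $i=1,\dots,b$;
- $m$ fine loads of rating $1-G/m$.

Take $n$ large enough that $m\ge2$, $U-m-b>w+1$ and $\lambda':=\lambda+G/m<G$. All ratings then lie in $[1/2,1]$.

Every multiple $y$ of $G/m$ in $[m+b,U]$ is a value of $S$. Indeed, $\lceil y\rceil-y$ is a sum of distinct numbers $2^{-i}$, $1\le i\le b$, and fewer than $m$ copies of $G/m$. Turn on the corresponding coarse and fine loads, and add loads of rating 1 until $\lceil y\rceil$ loads are on.

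Let $\pi$ be any schedule, and let $y\in[m+b+h,\,U-h]$. Applying (6) at $y\pm h$ gives

$$
\big(|y-S(\pi(\gamma+y))|+h\big)^2\le\rho^2+\Big(\frac{G}{2m}\Big)^2,
$$

and hence

$$
|y-S(\pi(\gamma+y))|\le\lambda'/2. \tag{7}
$$

Let $\Delta_1,\Delta_2,\dots$ be the changes in $S$ between consecutive values of $\pi$ on this range. Using (7) on both sides of each change and at the two ends of the range, we obtain

$$
|\Delta_i|\le\lambda',\qquad \sum_i|\Delta_i|\ge U-m-b-w-\lambda'. \tag{8}
$$

Every rating is within $G/m$ of a multiple of $G$. If the $i$th change involves $\nu_i$ switchings, it follows that

$$
\frac{\nu_iG}{m}\ge\operatorname{dist}(\Delta_i,G\mathbb Z)=\min\{|\Delta_i|,G-|\Delta_i|\}\ge|\Delta_i|\min\Big\{1,\frac{G-\lambda'}{\lambda'}\Big\}. \tag{9}
$$

By (8), (9) and Proposition 1,

$$
W_{\mathcal L}(\epsilon,w)\ge\frac mG\min\Big\{1,\frac{G-\lambda'}{\lambda'}\Big\}\,(U-m-b-w-\lambda'). \tag{10}
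$$

Divide by $n^2$ and let $n\to\infty$. The right side tends to $\theta/8$ if $\lambda\ge1/2$, and to $1/(8G)>1/(32\lambda)$ otherwise. Both limits exceed $\theta/32$.

**Part (c):** We show that

$$
W_n(\epsilon,w)\le C'_w\,n^2/\lambda \tag{11}
$$

for a constant $C'_w$ depending only on $w$. Use $g^k$ on $P_k$, as Lemma 1 allows. If each $I_k$ is covered by at most $K$ intervals $Z(\sigma)$, we obtain a schedule of length at most $(K+1)n^2$. It remains to bound $K$.

Suppose $w=0$. The configurations $g^{k-1}$ and $g^k$ are optimal at the ends of $I_k$, so the slope of $p^2/2-\min_\sigma J(p,\sigma)$ varies by at most 1 there. Lemma 3 gives $K=O(\epsilon^{-1/2})=O(1/\lambda)$.

Suppose $w>0$, and put $\delta=h/(4h+4)$. We have $\phi(2t)/4=\int_0^t\frac12\lceil2u\rceil\,du$. The difference $\lceil u\rceil-\frac12\lceil2u\rceil$ equals $1/2$ on the first half of each unit interval and zero on the second. Hence $\phi(2h)/4\le\phi(h)-h/4$, and

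$$
\phi(2h+2\delta)/4\le\phi(h)-h/4+\delta(h+1)=\phi(h)\le\epsilon .
$$

By Lemma 2, a configuration optimal at $z$ is therefore admissible on $[z,z+\delta]$ or on $[z-\delta,z]$. Thus the intervals $Z(\sigma)$ of length at least $\delta$ cover $\mathbb R$.

Divide $I_k$ into $\lceil1/\delta\rceil$ parts of length at most $\delta$. An interval of length at least $\delta$ that meets a part contains one of its endpoints. For each endpoint, keep the interval containing it that reaches furthest into the part. These two intervals cover the part. Hence $K\le2\lceil1/\delta\rceil$, and (11) follows because $\lambda<1$.

**Part (d):** Put $\beta=1-\lambda$ and $\mu=\langle H\rangle$. Here $\mu>0$, because $\epsilon_0(w)<\epsilon_1(w)$. Let $\beta_w=\mu^2/(200H)$. If $\beta\ge\beta_w$, then $1/\lambda\le\theta/\beta_w$, and (11) gives the upper bound.

Assume $\beta<\beta_w$. Since $\mu\le1/2\le H$, this implies

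$$
\beta\le\frac1{400},\qquad \frac\beta2+\sqrt{2\beta H}\le\frac\mu2,\qquad (8H+25)\beta\le\frac\mu4. \tag{12}
$$

We pass from $g^{k-1}$ to $g^k$ through at most one other configuration, chosen to differ from them in few loads.

Fix $k$ and write $d=d_k$. If $d\le\lambda$, then $g^{k-1}$ and $g^k$ suffice on $I_k$ by Lemma 1. Otherwise $d>1-\beta$, and in the coordinate $x$ it remains to cover $[\lambda/2,d-\lambda/2]$. For this we need a configuration that is $\epsilon$-optimal on

$$
[x_0,x_1]:=[\lambda-\rho,\ d-\lambda+\rho]\subseteq[d-\rho-\beta,\ \rho+\beta]. \tag{13}
$$

By Lemma 1, $g^{k-1}$ is $\epsilon$-optimal at $x_0$. If it is also $\epsilon$-optimal at $x_1$, it serves.

Otherwise let $X$ be optimal at $x_1$. Since $\rho=H-\beta/2$, (4) gives

$$
e(x_1,X)<\tfrac12(x_1^2-\rho^2)\le\beta H .
$$

Thus $R(X)\le\beta H$. Also $|x_1-H|\le\beta/2$, so $|s(X)-H|\le\mu/2$ by (12). The set $X'=X\setminus\{k\}$ therefore satisfies

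$$
\langle s(X')\rangle\ge\mu/2-\beta,\qquad |s(X')|\le H+2. \tag{14}
$$

We claim that some $Y\subseteq X'$ satisfies

$$
3\beta\le|s(Y)|\le d-3\beta,\qquad |Y|\le24\beta n/\mu+2. \tag{15}
$$

If a load of $X'$ has rating in $[3\beta,d-3\beta]$, take it alone. Otherwise each load of $X'$ is *small*, with rating below $3\beta$, or *large*, with rating above $1-4\beta$. Pair large loads that enter $s$ with opposite signs until all unpaired ones have the same sign. Call each pair and each small load an *atom*. Every atom contributes less than $4\beta$ to $s$ in absolute value. Let $L$ be the total contribution of the atoms.

Suppose $|L|<\mu/4$. By (14), there are at most $(H+3)/(1-4\beta)\le2H+6$ unpaired large loads. Then (12) gives

$$
\langle s(X')\rangle<\mu/4+4\beta(2H+6)\le\mu/2-\beta,
$$

contradicting (14). Hence $|L|\ge\mu/4\ge3\beta$.

There are at most $n$ atoms with the sign of $L$, and their magnitudes sum to at least $\mu/4$. Take them in decreasing order of magnitude until the sum first reaches $3\beta$. This uses at most $\lceil12\beta n/\mu\rceil$ atoms, and the sum is below $7\beta\le d-3\beta$. Their union satisfies (15).

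Let $\hat Y=Y$ if $s(Y)>0$, and $\hat Y=Y\cup\{k\}$ otherwise. Then $s(\hat Y)\in[3\beta,d-3\beta]$ and $R(\hat Y)\le\beta H$. By (13), every $x\in[x_0,x_1]$ satisfies

$$
e(x,\hat Y)\le\tfrac12(\rho-2\beta)^2+\beta H=\epsilon-\beta(H-3\beta)\le\epsilon .
$$

By (4), $\hat Y$ is the required configuration. The passage from $g^{k-1}$ through $\hat Y$ to $g^k$ takes $2|Y|+1\le48\beta n/\mu+5$ switchings. Summing over $k$ and using $\beta\le\theta$ gives $W_n\le48\theta n^2/\mu+5n$. ∎

*Proof of Theorem 2:* Implied constants depend only on $\xi$. We first show that there is an integer $Q=O(\epsilon^{-1/2})$ with the following property:

(P) Every $x\in[0,1]$ is within $\sqrt\epsilon$ of some $i-j\xi$ and of some $j'\xi-i'$, with integers $0\le i,j,i',j'\le Q$.

Put $Q_0=\lceil2/(\kappa\sqrt\epsilon)\rceil$. Dirichlet's theorem gives coprime integers $u,q$ with $1\le q\le Q_0$ and $|q\xi-u|<1/Q_0$. Bad approximability gives $q>\kappa Q_0$. For $0\le j<q$, the number $j\xi$ is within $1/Q_0$ of $ju/q$, and the latter runs through all multiples of $1/q$ modulo 1. Hence any $Q_0$ consecutive multiples of $\xi$ come within $1/(2q)+1/Q_0\le\sqrt\epsilon$ of every point modulo 1. Use the multiples starting at $\lceil1/\xi\rceil\xi\ge1$. The accompanying integers $i,i'$ are then non-negative, and (P) holds with $Q=\lceil1/\xi\rceil+Q_0+1$.

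**Part (a), upper bound:** Fix $k$ and $x\in[0,d_k]$. Among the configurations optimal at $x$, let $X$ have the fewest elements. Comparison with $\emptyset$ and $\{k\}$ gives $e(x,X)\le1/8$, so $s(X)\in[-1/2,3/2]$.

No two loads of $X$ have equal ratings and opposite signs, since deleting both would preserve $s$ without increasing $R$. Hence $s(X)=i+j\xi$, where $X$ contains $|i|$ loads of rating 1 and $|j|$ loads of rating $\xi$.

If $|j|\xi\le Q+2$, then $|X|=O(Q)$ and we set $Y=X$. Otherwise $i$ and $j$ have opposite signs and $|i|,|j|>Q$. Property (P) then gives $Y\subseteq X$ with $|Y|\le2Q$ and $|s(Y)-x|\le\sqrt\epsilon$. For this set,

$$
e(x,Y)\le\epsilon/2+R(X)\le\epsilon/2+e(x,X).
$$

Thus each point of $I_k$ has an $\epsilon/2$-optimal configuration $Y$ with $|Y|=O(Q)$ and $s(Y)\in[-1/2,3/2]$. Apply Lemma 3 to this family with tolerance $\epsilon/2$. It gives $O(\epsilon^{-1/2})$ configurations that suffice on $I_k$, each within $O(Q)$ switchings of $g^{k-1}$. Crossing $I_k$ therefore takes $O(1/\epsilon)$ switchings. Using $g^k$ on each $P_k$ completes the schedule.

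**Part (b), lower bound:** Take $m=\lfloor n/2\rfloor>Q+2$ loads of rating 1 and $n-m$ loads of rating $\xi$, with equal unit costs $\gamma$. Applying (P) to the fractional part of $y$ shows that every $y\in[Q,m]$ is within $\sqrt\epsilon$ of a value of $S$. By (6), every schedule satisfies $|y-S(\pi(\gamma+y))|\le\sqrt{3\epsilon}$ on this range. So $S$ changes at least $(m-Q-2)/(2\sqrt{3\epsilon})$ times, each time by at most $2\sqrt{3\epsilon}$.

A nonzero change made with $\nu$ switchings has the form $i+j\xi$ with $|j|\le\nu$, so its magnitude is at least $\kappa/\nu$. Each change therefore takes at least $\kappa/(2\sqrt{3\epsilon})$ switchings. The length of the schedule is at least $\kappa(m-Q-2)/(12\epsilon)$, which exceeds $\kappa n/(25\epsilon)$ for large $n$. ∎

*Proof of Theorem 3:* Put $\sigma^*=\pi(z)$ and $\omega^*=p-S(\sigma^*)$. Design Condition 1 gives $\omega^*<\omega^0_j$ whenever $\sigma^*_j=0$.

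Along (1), the vector $\eta-\eta(0)$ is always a vector of differences of bus angles. On this affine space, (1) with $\sigma=\sigma^*$ has exactly one equilibrium, because the weighted Laplacian of a connected graph is invertible on vectors with zero sum. Denote deviations from this equilibrium by tildes. As in [1], we use an energy function,

$$
V=\frac12\sum_jM_j\tilde\omega_j^2+\frac12\sum_{(i,j)\in E}B_{ij}\tilde\eta_{ij}^2+\frac12\sum_j\frac{\tau_j}{\alpha_j}(\tilde p^M_j)^2 .
$$

Switchings leave $V$ unchanged. Between them,

$$
\dot V=-\sum_jA_j\tilde\omega_j^2-\sum_j\frac{(\tilde p^M_j)^2}{\alpha_j}-\sum_{j:\sigma^*_j=0}d_j\sigma_j\tilde\omega_j .
$$

A load in the last sum can stay on only while $\omega_j\ge\omega^0_j>\omega^*$. That sum is therefore non-negative, and the state and $\dot\omega$ are bounded.

Between consecutive switchings of a relay, its frequency must cross $[\omega^0_j,\omega^1_j]$. The time this takes is bounded below by a positive constant. Since a flow or a switching is always possible, maximal solutions exist for all time.

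The expression for $\dot V$ shows that $\tilde\omega$ is square integrable. Its derivative is bounded, so $\tilde\omega\to0$. After a finite time, $\omega_j<\omega^0_j$ for all $j$ with $\sigma^*_j=0$, and then $\sigma=\sigma^*$ permanently.

From that time on the system is linear. On a trajectory with $\dot V\equiv0$ we have $\tilde\omega=0$ and $\tilde p^M=0$, so the trajectory is the unique equilibrium. LaSalle's principle gives convergence. Finally, $\sigma^*$ is $\epsilon$-optimal at $p$ because it is admissible at $z$ and $|z-p|\le h$. ∎
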